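# Two Labels or Four: Testing for Disparity Amplification under Unknown Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model exhibits *disparity amplification* if its outputs differ between two groups by more than the unobserved attribute that it is meant to predict. We determine how many independent noisy labels per person are needed to test for this. The test must never approve an amplifying model, whatever the group-blind noise is, and it must approve all other models whenever the noise is invertible. For every measure of disparity that satisfies mild conditions, the answer is either two or four. It is two exactly when the measure respects the *less noisy* order of information theory, which for an $f$-divergence means that $f$ is operator convex. Thus mutual information needs two labels, and total variation distance needs four. The same division governs sample size: if labels are informative with probability $\eta$, the worst-case number of people needed grows as $\eta^{-4}$ in the first case and $\eta^{-8}$ in the second. Finally, four labels also suffice under unknown group-dependent noise, provided that a known summary of each person's label distribution, such as its median, is correct.

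## 1 Introduction

Empirical tests of fairness compare the outputs of a model across groups, often with reference to a label. However, the label is rarely the attribute that could justify a difference in treatment. Friedler et al. [11] call that attribute the *construct*, and they call an assumption about it a *worldview*.

Yeom and Tschantz [24] use these ideas to explain when each test is appropriate. They say that a model exhibits *disparity amplification* if the disparity in its outputs exceeds the disparity in the construct. An auditor who wishes to rule this out is led to demographic parity if the groups have the same construct distribution, and to equalized odds [13] if the label equals the construct. A third test applies if the construct accounts for a known fraction $\alpha$ of the disparity in the label.

Each of these worldviews settles the construct disparity by assumption, and none is suited to labels with an unknown amount of noise. Noise that treats the groups alike shrinks the observed disparity. Whenever it does so strictly, all three tests reject even the model that predicts the construct perfectly.

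In this paper, we ask whether the data can certify the construct disparity instead. We let the auditor collect several independent labels for each person, but we reveal neither the noise nor the set of values that the construct takes. The usual approach to such data is to assume that the noise is invertible and solve for the construct. We show that this can approve an amplifying model, because a noninvertible explanation of the same data can have a much smaller disparity. We therefore require a test that is *sound* for all noise. Invertibility is used only for *completeness*, the guarantee that models without amplification will pass.

Our main result (Theorem 2) gives the number of labels that such a test needs, for every measure of disparity. One label is never enough, four are always enough, and the answer is never three. Two are enough if and only if the measure respects the less noisy order of Körner and Marton [16]. For $f$-divergences, this condition is operator convexity (Theorem 6). For example, the Rényi divergence of order 2 needs two labels, while that of any larger finite order needs four. The total variation distance used by Yeom and Tschantz needs four, and with three labels an auditor may be unable to certify more than the square of the true disparity.

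The tests are explicit: they minimize a quadratic or a quartic loss on the observed labels. Most of our work lies in proving that the quartic loss cannot be replaced by anything that uses fewer labels. We then show that the distinction persists in finite samples, for any fixed number of labels per person (Theorem 7). Finally, we allow the noise to depend on the group, and we show that four labels yield a test for every criterion defined in terms of the construct (Theorem 8).

Repeated labels cannot tell us whether the labelers were asked the right question. That remains a matter of worldview. Our results concern how much the auditor must additionally assume about the errors in their answers.

## 2 Related Work

Our framework is that of Yeom and Tschantz [24]. Other studies of fairness with imperfect labels perform sensitivity analyses [9], work within a specified noise model [4, 23], or identify a latent outcome from structural assumptions and auxiliary variables [25].

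The use of repeated measurements to undo attenuation goes back to Spearman [21]. Hui and Walter [15] identify a binary latent variable from two measurements in two populations, and Hanada and Futami [12] recently applied this idea to calibration. General identification theorems are due to Allman et al. [1] and Hu and Schennach [14]. These results compare explanations within a class restricted by size or invertibility. Such restrictions can be untestable [5], and our soundness guarantee does not use them.

The closest work is that of Vandermeulen and Scott [22]. They prove that four observations determine a finite mixture with linearly independent components among all finite mixtures, and that three need not. For finite constructs, this already gives the sufficiency of four labels. Theorem 8 extends their result to arbitrary mixing distributions, by an argument in the spirit of flat extensions of moment matrices [7]. However, an audit needs only a lower bound on one quantity, and this may be available when the mixture is undetermined. Our main theorem says exactly when it is.

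Our two-label bound is a form of the operator Jensen inequality. Matsumoto [19] and Bach [2] similarly bound operator convex divergences from below using second-moment matrices. The link between these divergences and the less noisy order is due to Makur and Polyanskiy [17] and Makur and Zheng [18]. Our contribution is the converse: no other measure admits a test with two or three labels. Its key step, Lemma 5, is related to the equivalence of dilation and noncommutative convex order proved by Davidson and Kennedy [8]. We give a direct proof that also matches third moments. Losses that take several labels at once were studied by Casalaina-Martin et al. [6].

## 3 Notation

We write $Z\in\{0,1\}$ for the protected attribute, $Y'$ for the construct, $Y_1,\dots,Y_n$ for the labels of one person, and $\hat Y$ for the output of the model. All variables take values in standard Borel spaces, so they may be categorical, numerical, or vector-valued. Both groups have positive probability, and $\mathbb E_z$ denotes expectation given $Z=z$. The distribution of $Y'$ in group $z$ is $\pi_z$, and $\pi=(\pi_0+\pi_1)/2$. A point mass at $t$ is written $\delta_t$.

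**Example 1.** A model grades the severity of a disease from an image. The construct is the actual severity, and the labels are grades from independently chosen physicians who do not see the patient's group.

**Example 2.** A model scores essays, and the labels come from randomly chosen readers. Some readers may react to the writer's dialect, so the errors can depend on the group. We treat this case in Section 8.

## 4 Preliminary Definitions

### 4.1 Measures of Disparity

A variable has a large disparity when it reveals much about the group. The following object records what it reveals.

**Definition 1 (Profile).** Let $W$ have distribution $P_z$ in group $z$, and let $r=dP_1/d(P_0+P_1)$. The *profile* of $W$ is the distribution of $r$ under $(P_0+P_1)/2$.

The profiles form the set $\mathcal M$ of distributions on $[0,1]$ with mean $1/2$, which is compact under weak convergence. We apply functions on $\mathcal M$ to variables through their profiles.

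Suppose that we predict $Z$ from $W$, giving weight $\lambda\in(0,1)$ to group 1. If $W$ has profile $\mu$, the least classification error and the least squared error are

$$B_\lambda(\mu)=\int 2\min\{(1-\lambda)(1-t),\lambda t\}\,d\mu(t),$$

$$S_\lambda(\mu)=\int\sigma_\lambda\,d\mu,\qquad \sigma_\lambda(t)=\frac{2\lambda(1-\lambda)\,t(1-t)}{(1-\lambda)(1-t)+\lambda t}.$$

Both integrands are continuous and concave.

**Definition 2 (Orders).** A profile $\nu$ dominates $\mu$ in the *Blackwell order* if $B_\lambda(\nu)\le B_\lambda(\mu)$ for all $\lambda\in(0,1)$. It does so in the *less noisy order* if $S_\lambda(\nu)\le S_\lambda(\mu)$ for all $\lambda\in(0,1)$. A function $D$ *respects* an order if $D(\nu)\ge D(\mu)$ whenever $\nu$ dominates $\mu$.

Respecting the Blackwell order is the same as never increasing under group-blind post-processing [3]. Our definition of the less noisy order is the $\chi^2$ characterization in [17], specialized to two groups. The name is standard and does not refer to label noise.

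**Definition 3 (Disparity Measure).** A *disparity measure* is a function $D:\mathcal M\to[0,\infty]$ such that:

1. $D(\delta_{1/2})=0$, and $D$ is not identically zero;
2. $D$ respects the Blackwell order;
3. $D$ is lower semicontinuous, and for every $\epsilon\in(0,1/2)$ its restriction to profiles supported in $[\epsilon,1-\epsilon]$ is finite and continuous.

The total variation distance $d_{\rm tv}(\mu)=\int|2t-1|\,d\mu=1-2B_{1/2}(\mu)$ is a disparity measure. So is $\iint|t-t'|\,d\mu\,d\mu$, the amount by which the best AUC for distinguishing the groups exceeds $1/2$. So is every $f$-divergence

$$D_f(\mu)=\int\varphi\,d\mu,\qquad \varphi(t)=2(1-t)\,f\!\left(\frac t{1-t}\right).\tag{1}$$

Here $f:(0,\infty)\to\mathbb R$ is convex and not affine, $f(1)=0$, and $\varphi$ is extended to the endpoints by limits.

We write $\mu^\epsilon$ for the image of $\mu$ under $t\mapsto\epsilon+(1-2\epsilon)t$. This is the profile obtained by replacing each $P_z$ with $(1-\epsilon)P_z+\epsilon P_{1-z}$. By concavity, this operation does not decrease $B_\lambda$ or $S_\lambda$. Conditions 2 and 3 then give

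$$D(\mu^\epsilon)\le D(\mu)\qquad\text{and}\qquad\lim_{\epsilon\to0}D(\mu^\epsilon)=D(\mu).\tag{2}$$

### 4.2 Worldviews

**Worldview 1 (Blind Noise).** Given $Y'$ and $Z$, the labels are independent draws from a distribution $A(\cdot\mid Y')$ that does not depend on $Z$.

We call $(\pi_0,\pi_1,A)$ an *instance* and $A$ its *channel*. The auditor knows none of these, nor the space in which $Y'$ lies. For a bounded measurable function $h$ of a label, let $Ah(y')=\mathbb E[h(Y_1)\mid Y'=y']$.

**Definition 4 (Invertibility).** An instance is *invertible* if $A$ maps distinct construct distributions that are absolutely continuous with respect to $\pi$ to distinct distributions of a single label.

A confusion matrix with linearly independent rows is invertible, as is additive Gaussian noise of any variance.

**Lemma 1.** *In an invertible instance, the functions $Ah$ are dense in $L^2(\pi)$ and in $L^4(\pi)$.*

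*Proof.* Otherwise, by duality, some nonzero $g\in L^1(\pi)$ satisfies $\int g\,Ah\,d\pi=0$ for all $h$. Taking $h=1$ shows that the positive and negative parts of $g\,d\pi$ have equal mass. After normalization, they are distinct distributions with the same image under $A$. ∎

## 5 Construct Criteria

### 5.1 Disparity Amplification

The next definition is that of [24], with total variation replaced by a general measure.

**Definition 5 (Disparity Amplification).** A model *amplifies* $D$ if $D(\hat Y)>D(Y')$.

An *$n$-label test* passes or fails a model based on the joint distribution of $(Z,Y_1,\dots,Y_n,\hat Y)$.

**Definition 6 (Soundness and Completeness).** A test is *sound* if, in every instance, it fails every model that amplifies $D$. It is *complete* if, in every invertible instance, it passes every model that does not. We write $m(D)$ for the least $n\ge1$ for which a sound and complete $n$-label test exists.

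In place of completeness, Yeom and Tschantz require only that the construct optimal model $\hat Y=Y'$ pass. We will see that $m(D)$ is the same if completeness is weakened in this way.

### 5.2 Limitations

Completeness cannot be required in all instances. Let the labels be binary, with $\Pr[Y_1=1\mid Y'=j]=j/(n+1)$ for $j=0,\dots,n+1$. Give group 0 the even values and group 1 the odd values, with probabilities $2^{-n}\binom{n+1}{j}$. The construct then separates the groups perfectly. Yet $n$ labels have the same distribution in both groups, because a difference of order $n+1$ annihilates polynomials of degree $n$.

It also matters that the labels repeat the same measurement. If each could have its own channel, the tuple of labels would itself be an admissible construct. A sound test could then never allow more disparity than the tuple shows. Drawing the raters independently from one pool is a way to obtain repetitions of the required kind.

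## 6 Using Repeated Labels to Motivate Empirical Tests

**Theorem 2.** *Under the Blind Noise worldview, every disparity measure $D$ satisfies*

$$m(D)=\begin{cases}2&\text{if $D$ respects the less noisy order,}\\4&\text{otherwise.}\end{cases}$$

We prove the upper bounds in Section 6.1 and the lower bounds in Section 6.2. Table 1 lists the consequences for common measures.

**Table 1.** Existence of a sound and complete test. The last column is the sample size from Theorem 7.

| Measure | 1 label | 2 or 3 labels | 4 labels | People |
|---|:-:|:-:|:-:|:-:|
| Mutual information, KL, Hellinger, $\chi^2$, Rényi of order in $(0,2]$ | no | yes | yes | $\eta^{-4}$ |
| Total variation, AUC, Rényi of order in $(2,\infty)$ | no | no | yes | $\eta^{-8}$ |

### 6.1 The Two-Label and Four-Label Tests

To certify that the construct has a large disparity, we show that it predicts the group well. For a bounded real function $h$, write $h_i=h(Y_i)$ and $\bar h_i=1-h_i$. Define the observable quantities

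$$\hat S_\lambda=\inf_h\Big\{(1-\lambda)\,\mathbb E_0[h_1h_2]+\lambda\,\mathbb E_1[\bar h_1\bar h_2]\Big\},\tag{3}$$

$$\hat B_\lambda=\inf_h\Big\{(1-\lambda)\,\mathbb E_0[(1-\bar h_1\bar h_2)(1-\bar h_3\bar h_4)]+\lambda\,\mathbb E_1[(1-h_1h_2)(1-h_3h_4)]\Big\}.\tag{4}$$

The function $h$ may take values far outside $[0,1]$, which is how it undoes the noise. The next theorem shows that it can never overcorrect.

**Theorem 3.** *In every instance, $\hat S_\lambda\ge S_\lambda(Y')$ and $\hat B_\lambda\ge B_\lambda(Y')$. In every invertible instance, both are equalities.*

*Proof.* Let $x=Ah(Y')$. By conditional independence, the objective in (3) equals

$$(1-\lambda)\,\mathbb E_0[x^2]+\lambda\,\mathbb E_1[(1-x)^2].$$

This is the squared error of a predictor based on $Y'$, so it is at least $S_\lambda(Y')$.

Similarly, the objective in (4) equals $(1-\lambda)\mathbb E_0[q_0(x)]+\lambda\mathbb E_1[q_1(x)]$, where

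$$q_0(x)=(1-(1-x)^2)^2,\qquad q_1(x)=(1-x^2)^2.$$

These polynomials are nonnegative, and for every real $x$,

$$q_0(x)+q_1(x)=1+2x^2(1-x)^2\ge1.$$

Hence $aq_0(x)+bq_1(x)\ge\min\{a,b\}$ for all $a,b\ge0$. Take $a=(1-\lambda)\,d\pi_0/d\pi$ and $b=\lambda\,d\pi_1/d\pi$. Integrating against $\pi$ shows that the objective is at least $B_\lambda(Y')$.

Now suppose that the instance is invertible. Since $\pi_z\le2\pi$, the two objectives are continuous functions of $x$ on $L^2(\pi)$ and $L^4(\pi)$, respectively. By Lemma 1, we can let $x$ approach the best squared-error predictor in the first and the best $\{0,1\}$-valued classifier in the second. On $\{0,1\}$ we have $q_0(x)=x$ and $q_1(x)=1-x$. The limits are therefore $S_\lambda(Y')$ and $B_\lambda(Y')$. ∎

**Definition 7 (Repeated-Label Tests).** A model passes the *four-label test* if

$$D(\hat Y)\le\inf\{D(\nu):\nu\in\mathcal M,\ B_\lambda(\nu)\le\hat B_\lambda\text{ for all }\lambda\}.$$

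The *two-label test* is the same with $S_\lambda,\hat S_\lambda$ in place of $B_\lambda,\hat B_\lambda$.

By Theorem 3, the profile of $Y'$ is always among the $\nu$ in the infimum, so both tests are sound. In an invertible instance, every such $\nu$ dominates that profile in the corresponding order. If $D$ respects that order, the infimum equals $D(Y')$ and the test is complete. This proves the upper bounds in Theorem 2.

For total variation, one value of $\lambda$ is enough. The following test is sound and complete for the original criterion of [24]:

$$d_{\rm tv}(\hat Y)\le1-2\hat B_{1/2}.$$

### 6.2 Fewer Labels Do Not Suffice

We call two instances *$n$-twins* if, within each group, they give the same distribution of $(Y_1,\dots,Y_n)$.

**Theorem 4.** *Let $D$ be a disparity measure. Let $n=1$ if $D$ respects the less noisy order, and let $n=3$ otherwise. Then some invertible instance has an $n$-twin with strictly smaller construct disparity. Both instances can be chosen with finite construct spaces, finite label spaces, and finite disparities.*

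The proof rests on the following lemma, which turns strict domination in the less noisy order into a pair of twins.

**Lemma 5.** *Let $\mu,\nu\in\mathcal M$ have finite support. Suppose that $\mu$ is supported in $(0,1)$, that $\nu$ has atoms at both $0$ and $1$, and that $S_\lambda(\nu)<S_\lambda(\mu)$ for all $\lambda\in(0,1)$. Then some invertible instance with construct profile $\mu$ has a 3-twin with construct profile $\nu$, and all spaces involved are finite.*

*Proof of Lemma 5.* Write $\mu=\sum_{i=1}^kw_i\delta_{t_i}$ with all $w_i>0$. Let $H=\{u\in\mathbb R^k:\sum_iu_i=1\}$, the affine hull of the standard basis vectors $e_1,\dots,e_k$. Let $\mathcal P$ be the space of polynomial functions on $H$ of degree at most three.

A finitely supported random pair $(T,U)\in[0,1]\times H$ defines a linear functional on $\mathcal P\times\mathcal P$ by

$$\Lambda_{T,U}(p_0,p_1)=\mathbb E\big[(1-T)\,p_0(U)+T\,p_1(U)\big].$$

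Let $\Lambda^*$ be the functional of the pair that equals $(t_i,e_i)$ with probability $w_i$. Let $K$ be the set of all $\Lambda_{T,U}$ with $T\sim\nu$. Mixing distributions shows that $K$ is convex. We claim that $\Lambda^*\in K$.

Suppose not. In finite dimensions, a point outside a convex set can be properly separated from it [20, Theorem 11.3]. Thus there is $p=(p_0,p_1)$ such that

$$\Lambda(p)\le\Lambda^*(p)\text{ for all }\Lambda\in K,\text{ with strict inequality for some }\Lambda\in K.\tag{5}$$

Let $\psi(t)=\sup_{u\in H}\{(1-t)p_0(u)+tp_1(u)\}$. Since $U$ may be any function of $T$, we obtain

$$\int\psi\,d\nu\le\Lambda^*(p)\le\int\psi\,d\mu.\tag{6}$$

Because $\nu$ has atoms at 0 and 1, both $p_0$ and $p_1$ are bounded above on $H$. A polynomial with a nonzero cubic part is unbounded above along some line. Hence each $p_z$ is a concave polynomial of degree at most two, and it attains its maximum. Adding constants to $p_0$ and $p_1$ preserves (5), since $\mu$ and $\nu$ have the same mean. We may therefore assume that both maxima are zero.

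Two positive semidefinite quadratic forms can be diagonalized simultaneously. So there are affine coordinates $s_1,\dots,s_{k-1}$ on $H$ in which

$$p_z=-\sum_ja_{zj}(s_j-b_{zj})^2,\qquad a_{zj}\ge0.$$

Maximizing one coordinate at a time gives

$$\psi(t)=-\sum_{j:\,a_{0j}a_{1j}>0}(b_{0j}-b_{1j})^2\,\frac{a_{0j}a_{1j}\,t(1-t)}{a_{0j}(1-t)+a_{1j}t}.$$

Thus $\psi=-\sum_jc_j\sigma_{\lambda_j}$, where $c_j\ge0$ and $\lambda_j=a_{1j}/(a_{0j}+a_{1j})\in(0,1)$. By (6),

$$\sum_jc_j\big(S_{\lambda_j}(\mu)-S_{\lambda_j}(\nu)\big)\le0,$$

and the hypothesis forces every $c_j$ to vanish. Therefore $\psi=0$, and (6) gives $\Lambda^*(p)=0$.

Since $p_z\le0$ and $0<t_i<1$, it follows that $p_z(e_i)=0$ for all $z$ and $i$. The zero set of $p_z$ is an affine subspace, so it is all of $H$. Then $p=0$, which contradicts the strict inequality in (5). This proves the claim.

Choose $(T,U)$ with $T\sim\nu$ and $\Lambda_{T,U}=\Lambda^*$. Let the label space be $\{1,\dots,k\}$, with uniform distribution $\omega$. For $u\in H$, put $\theta_u=(1-\beta)\omega+\beta u$. Fix $\beta\in(0,1)$ small enough that $\theta_u$ is a probability vector for each of the finitely many values of $U$.

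In the first instance, the construct takes values $i\in\{1,\dots,k\}$, with

$$\pi_1(i)=2w_it_i,\qquad\pi_0(i)=2w_i(1-t_i),\qquad A(\cdot\mid i)=\theta_{e_i}.$$

This instance has profile $\mu$, and it is invertible because $\beta>0$.

In the second instance, the construct is the pair $(T,U)$, with its distribution reweighted by $2T$ in group 1 and by $2(1-T)$ in group 0. Its labels are drawn from $\theta_U$. This instance has profile $\nu$.

The probability of any three labels under $\theta_u$ is a polynomial in $u$ of degree at most three. Hence $\Lambda_{T,U}=\Lambda^*$ implies that the instances are 3-twins. ∎

*Proof of Theorem 4.* We use two operations on profiles, both relative to a fine grid on $[0,1]$. *Collapsing* moves the mass of each cell to its mean. *Spreading* splits each point between the two ends of its cell while preserving its mean. By concavity, collapsing does not decrease $S_\lambda$, and spreading does not increase it. Both give finitely supported profiles that converge to the original as the grid is refined.

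First let $n=1$. By (2), collapsing, and continuity, some finitely supported profile in an interval $[\epsilon,1-\epsilon]$ has positive disparity. Let $Y'\in\{1,\dots,k\}$ have this profile, and use the invertible channel $A(\cdot\mid i)=(1-\beta)\omega+\beta e_i$. As $\beta\to0$, the profile of $Y_1$ stays supported in $[\epsilon,1-\epsilon]$ and tends to $\delta_{1/2}$. So $D(Y_1)<D(Y')$ for small $\beta$. A noiseless instance whose construct is distributed as $Y_1$ is the required twin.

Now let $n=3$. There are profiles with $S_\lambda(\nu)\le S_\lambda(\mu)$ for all $\lambda$ but $D(\nu)<D(\mu)$. By (2), we can fix $\epsilon\in(0,1/2)$ such that

$$D(\nu^\epsilon)<D(\mu^\epsilon).\tag{7}$$

Both sides are continuous on $\mathcal M$, so (7) survives small changes to $\mu$ and $\nu$.

For a small $\tau>0$, replace $\mu$ by a collapsed version of $\mu^\tau$. It is now finitely supported in $(0,1)$, so $S_\lambda(\mu)>0$. Next, spread $\nu$ and mix it with $(\delta_0+\delta_1)/2$, giving the latter weight $\tau$. The new profiles satisfy

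$$S_\lambda(\nu)\le(1-\tau)S_\lambda(\mu)<S_\lambda(\mu),$$

so Lemma 5 applies. In both of the resulting instances, replace $\pi_z$ by $(1-\epsilon)\pi_z+\epsilon\pi_{1-z}$. They remain 3-twins, the first remains invertible, and their profiles become $\mu^\epsilon$ and $\nu^\epsilon$. Inequality (7) completes the proof. ∎

*Proof of Theorem 2.* It remains to prove the lower bounds. Take the twins of Theorem 4, with equal group sizes. Consider the model that draws $\hat Y$ from the first instance's $\pi_Z$, independently of everything else given $Z$. In the first instance, $D(\hat Y)=D(Y')$, so a complete test passes it. In the twin, it amplifies $D$, so a sound test fails it. An $n$-label test sees the same distribution in both cases and cannot do both. ∎

The same bound holds if only the construct optimal model is required to pass. Take $\hat Y=Y'$ in the first instance, and in the twin draw $\hat Y$ from the same conditional distribution given $(Z,Y_1,\dots,Y_n)$.

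### 6.3 Total Variation and AUC

For $0<d<1$, consider the profiles

$$\mu=\tfrac12\big(\delta_{(1-d)/2}+\delta_{(1+d)/2}\big),\qquad\nu=(1-d^2)\,\delta_{1/2}+\tfrac{d^2}{2}(\delta_0+\delta_1).$$

The first describes a binary construct whose base rates differ by $d$. The second describes groups that are identical except for a fraction $d^2$ of their members. Direct computation gives

$$S_\lambda(\nu)=\lambda(1-\lambda)(1-d^2)\le\frac{\lambda(1-\lambda)(1-d^2)}{1-d^2(2\lambda-1)^2}=S_\lambda(\mu).$$

However, $d_{\rm tv}(\nu)=d^2<d=d_{\rm tv}(\mu)$. For $d\le1/2$, the AUC measure is also smaller at $\nu$, where it is $d^2-d^4/2$, than at $\mu$, where it is $d/2$. Both measures therefore need four labels.

If we increase the weight $d^2$ in $\nu$ by any positive amount, Lemma 5 applies. Thus a binary construct with disparity $d$ can have a 3-twin with disparity arbitrarily close to $d^2$. This is the worst possible loss. Indeed, $1-4S_{1/2}(\mu)=\int(2t-1)^2d\mu$ lies between $d_{\rm tv}(\mu)^2$ and $d_{\rm tv}(\mu)$ for every profile. By Theorem 3, $1-4\hat S_{1/2}$ is always a lower bound on $d_{\rm tv}(Y')$, and in invertible instances it is at least $d_{\rm tv}(Y')^2$.

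### 6.4 General $f$-Divergences

Recall that $f$ is *operator convex* if $\frac12f(X)+\frac12f(X')-f\big(\frac{X+X'}2\big)$ is positive semidefinite for all positive definite matrices $X,X'$ of the same size.

**Theorem 6.** *We have $m(D_f)=2$ if $f$ is operator convex on $(0,\infty)$, and $m(D_f)=4$ otherwise.*

*Proof.* By Theorem 2, we must show that $D_f$ respects the less noisy order exactly when $f$ is operator convex.

We begin with an observation. Let $g$ be a quadratic divided by an affine function that is positive on $[0,1]$. Subtracting the affine function that agrees with $g$ at 0 and 1 leaves $c\sigma_\lambda$ for some $c\in\mathbb R$ and $\lambda\in(0,1)$. Moreover, $c\ge0$ if $g$ is concave, and $c\le0$ if $g$ is convex. Affine functions have the same integral under all profiles. Hence, for convex $g$ of this form, $\mu\mapsto\int g\,d\mu$ respects the less noisy order. Applying this to $g(t)=-\sigma_\lambda(\epsilon+(1-2\epsilon)t)$ shows that $\mu\mapsto\mu^\epsilon$ preserves that order.

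Suppose that $f$ is operator convex. This direction follows the argument of [18]. The integral representation of operator convex functions [10] (see also [2, Eq. (7)]) gives a constant $a$ and a finite positive measure $\kappa$ such that

$$f(s)=a(s-1)+\int_{[0,1]}\frac{(s-1)^2}{1-\lambda+\lambda s}\,d\kappa(\lambda).$$

Substituting in (1), and using monotone convergence at $t=0$ and $t=1$, we get

$$D_f(\mu)=2\iint g_\lambda(t)\,d\mu(t)\,d\kappa(\lambda),\qquad g_\lambda(t)=\frac{(2t-1)^2}{(1-\lambda)(1-t)+\lambda t}.$$

For $0<\lambda<1$, the function $g_\lambda$ is convex and the observation applies. The functions $g_0$ and $g_1$ are increasing limits of $(1-\lambda)g_\lambda$ and $\lambda g_\lambda$, respectively. Thus $D_f$ respects the order.

Conversely, suppose that $D_f$ respects the order. Let $\varphi_\epsilon(t)=\varphi(\epsilon+(1-2\epsilon)t)$, which is continuous on $[0,1]$. Then $\mu\mapsto\int\varphi_\epsilon\,d\mu=D_f(\mu^\epsilon)$ also respects the order. We claim that $\varphi_\epsilon$ lies in the uniformly closed convex cone generated by the affine functions and the functions $-\sigma_\lambda$.

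If not, the Hahn–Banach theorem gives a finite signed measure $\xi$ that annihilates affine functions and satisfies

$$\int\sigma_\lambda\,d\xi\le0\text{ for all }\lambda,\qquad\int\varphi_\epsilon\,d\xi<0.$$

Scale $\xi$ so that its positive and negative parts each have mass $1/2$. Add to both parts the reflection of the positive part under $t\mapsto1-t$. This produces profiles $\nu,\mu$ with $\nu-\mu=\xi$. Then $\nu$ dominates $\mu$ but gives $\varphi_\epsilon$ a smaller integral, a contradiction.

Letting $\epsilon\to0$, we see that $\varphi$ is a pointwise limit on $(0,1)$ of nonnegative combinations of these generators. The inverse of the map in (1) is $f(s)=\frac{1+s}2\varphi\big(\frac s{1+s}\big)$. It sends affine functions to affine functions, and it sends $-\sigma_\lambda$ to

$$\frac{(1-\lambda)^2}{1-\lambda+\lambda s}-(1-\lambda).$$

This function is operator convex because matrix inversion is. Operator convexity is preserved by nonnegative combinations and pointwise limits, so $f$ is operator convex. ∎

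The function $(s^a-1)/(a-1)$, read as $s\log s$ at $a=1$, is operator convex for $0<a\le2$ but not for $a>2$. The Rényi divergence of order $a$ is an increasing function of the corresponding $f$-divergence, which gives the threshold in Table 1.

## 7 Connection to Sample Size

So far, the tests have had access to exact distributions. We now show that $m(D)$ also determines how the number of people in an audit must grow as the labels get worse.

Fix a finite label space with uniform distribution $\omega$. The auditor samples $N$ people independently from each group and obtains $n$ labels for each. For an instance $I$ with channel $A$, let $I_\eta$ be the instance with channel $\eta A+(1-\eta)\omega$. In other words, each rater examines the case with probability $\eta\in(0,1]$ and otherwise guesses.

**Definition 8 (Certificate).** A *certificate* is a statistic $L$ of the sample such that $\Pr[L\le D(Y')]\ge0.95$ in every instance with the given label space. It is *$\gamma$-accurate* in an instance if $\Pr[L\ge D(Y')-\gamma]\ge0.95$ there.

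The auditor compares $L$ with $D(\hat Y)$, which does not depend on the labels.

**Theorem 7.** *Let $m=m(D)$, and fix any $n\ge m$.*

*(a) For each finite label space, there are certificates $L_N$ with the following property. For every invertible $I$ with finite disparity and every $\gamma>0$, there is $C$ such that $L_N$ is $\gamma$-accurate in $I_\eta$ whenever $N\ge C\eta^{-2m}$.*

*(b) There are an invertible $I$ with finite disparity and constants $\gamma,c>0$ such that, for all $\eta\le1/2$, no certificate is $\gamma$-accurate in $I_\eta$ when $N<c\eta^{-2m}$.*

*Proof.* (a) Let the label space have $k$ elements, and use only the first $m$ labels. In each group, their empirical distribution has expected $\ell_1$ error at most $\sqrt{k^m/N}$. By Markov's inequality, with probability at least 0.95 both errors are at most $\Delta=40\sqrt{k^m/N}$.

Call an instance a *candidate* if its two distributions of $m$ labels are within $\Delta$ of the empirical ones. Let $L_N$ be the infimum of the construct disparity over candidates, or zero if there are none. On the event above, the true instance is a candidate. Hence $L_N$ is a certificate.

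Let $\mu$ be the construct profile of $I$. Write $R_\lambda$ for $S_\lambda$ if $m=2$ and for $B_\lambda$ if $m=4$. The set $F=\{\nu:D(\nu)\le D(\mu)-\gamma\}$ is compact. Since $D$ respects the corresponding order, every $\nu\in F$ has $R_\lambda(\nu)>R_\lambda(\mu)$ for some $\lambda$. By compactness, there are $\tau>0$ and a finite set $G\subset(0,1)$ such that

$$\max_{\lambda\in G}\big(R_\lambda(\nu)-R_\lambda(\mu)\big)>2\tau\qquad\text{for all }\nu\in F.\tag{8}$$

For each $\lambda\in G$, Theorem 3 gives a function $h$ whose objective in (3) or (4) is at most $R_\lambda(\mu)+\tau$ in $I$. Put

$$h^\eta=\frac{h-(1-\eta)\int h\,d\omega}{\eta}.$$

The conditional mean of $h^\eta$ in $I_\eta$ is $Ah$, so its objective in $I_\eta$ equals that of $h$ in $I$. The expressions inside the expectations have degree $m$ in $h^\eta$. They are therefore bounded in absolute value by $C_1\eta^{-m}$, for a constant $C_1$ that works for all $\lambda\in G$.

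On the event above, the label distributions of every candidate are within $2\Delta$ of the true ones. Applying Theorem 3 to a candidate with profile $\nu$ gives

$$R_\lambda(\nu)\le R_\lambda(\mu)+\tau+2\Delta C_1\eta^{-m}\qquad\text{for all }\lambda\in G.$$

If $N\ge C\eta^{-2m}$ with $C$ large, the last term is at most $\tau$. By (8), no candidate has its profile in $F$, so $L_N\ge D(\mu)-\gamma$.

(b) Let $I$ and $\tilde I$ be the $(m-1)$-twins from Theorem 4, and let $\gamma$ be half the difference between their disparities. Within each group, the probability of the labels $(y_1,\dots,y_n)$ in $I_\eta$ is

$$\mathbb E_z\prod_{i=1}^n\Big(\tfrac1k+\eta\big(A(y_i\mid Y')-\tfrac1k\big)\Big).$$

The coefficient of $\eta^j$ depends only on the distribution of $j$ labels in $I$. So this probability differs from its value in $\tilde I_\eta$ by $O(\eta^m)$. Both probabilities are at least $(2k)^{-n}$. Hence the $\chi^2$-divergence for one person is $O(\eta^{2m})$, and the KL divergence between the full samples is $O(N\eta^{2m})$.

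For a $\gamma$-accurate certificate, the event that $L$ is at least the disparity of $I$ minus $\gamma$ has probability at least 0.95 in $I_\eta$ and at most 0.05 in $\tilde I_\eta$. By Pinsker's inequality, $N\eta^{2m}$ is bounded below by a positive constant. ∎

Thus, even with a hundred labels per person, halving a small $\eta$ can multiply the required sample by about $2^4$ for mutual information and by about $2^8$ for total variation.

## 8 A Worldview with Biased Labels

We now let the errors depend on the group and on any other feature of the person. Let $\Theta$ be the distribution of answers that the pool of raters would give for a person. Some assumption must connect $\Theta$ with the construct. Following Hu and Schennach [14], we assume that a known summary of it is correct.

**Worldview 2 (Anchored Bias).** Given $(\Theta,Z,\hat Y)$, the labels are independent draws from $\Theta$. Moreover, $Y'=M(\Theta,Z)$ for a known measurable function $M$.

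The first condition holds by design if raters are sampled independently after the model is fixed. The second states the auditor's beliefs. For example, $M$ may be the majority answer or the median score. It may also be the mean score minus a group offset, chosen so that a fraction $\alpha$ of the observed gap in means is attributed to the construct.

An instance is now a distribution of $(Z,\Theta)$. It is invertible if Definition 4 holds within each group, with $\Theta$ as the input of the channel. This includes the case in which each group has its own unknown invertible confusion matrix. Soundness and completeness are defined as before, for any criterion that depends on the distribution of $(Z,Y',\hat Y)$.

**Theorem 8.** *Under the Anchored Bias worldview, suppose that the true instance is invertible. Then the distribution of $(Z,Y_1,\dots,Y_4,\hat Y)$ determines that of $(Z,\Theta,\hat Y)$ among all instances, invertible or not. Consequently, every construct criterion has a sound and complete four-label test.*

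*Proof.* Fix a group $z$. Let $\rho$ be the true distribution of $\Theta$ in this group, and let $\tilde\rho$ be its distribution in another instance that fits the observations. For bounded $h$, write $x_h(\theta)=\int h\,d\theta$. Polynomials of degree at most four in these functions have equal expectations under $\rho$ and $\tilde\rho$.

In particular, $x_h\mapsto x_h$ is a linear isometry from a subspace of $L^2(\rho)$ into $L^2(\tilde\rho)$. By Lemma 1, it extends to an isometry $J$ on all of $L^2(\rho)$.

Given bounded $g$ and $h$, choose bounded $u_j$ such that $x_{u_j}\to x_gx_h$ in $L^2(\rho)$. The polynomial $(x_{u_j}-x_gx_h)^2$ has degree four, so the convergence also holds in $L^2(\tilde\rho)$. Thus $J(x_gx_h)=x_gJ(x_h)$. Since $x_g$ is bounded and the $x_h$ are dense,

$$J(x_gv)=x_gJ(v)\qquad\text{for all }v\in L^2(\rho).$$

By induction, $J$ maps every finite product of functions $x_h$ to the same product. It also preserves inner products with the constant function 1. Hence all mixed moments agree under $\rho$ and $\tilde\rho$. Moments determine the distribution of each bounded vector $(\theta(E_1),\dots,\theta(E_l))$, and these vectors generate the $\sigma$-algebra on label distributions. Therefore $\rho=\tilde\rho$.

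For a measurable set $E$ of outputs, let $\ell(\theta)=\Pr[\hat Y\in E\mid\Theta=\theta,Z=z]$. Then

$$\int\ell\,x_h\,d\rho=\mathbb E_z\big[\mathbf 1(\hat Y\in E)\,h(Y_1)\big].$$

The right-hand side is observed, so density determines $\ell$ almost everywhere. This proves the first statement.

For the second, pass a model if no explanation of the observations under the worldview exhibits the discrimination in question. This test is sound by construction and complete by the first statement. ∎

The theorem covers disparate misclassification rates, as well as equalized odds and calibration with respect to the construct. It also covers the earthmover criterion that Yeom and Tschantz define for numerical constructs. They were unable to make that criterion empirical under their hybrid worldview because it involves the Lipschitz constant of $\Pr[\hat Y=1\mid Y'=y']$. Under Worldview 2, four labels determine this function in invertible instances. This is a statement about exact distributions, and we do not claim finite-sample guarantees for every criterion.

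**Theorem 9.** *Under the Anchored Bias worldview with binary labels and $M$ the majority answer, no three-label test for amplification of $d_{\rm tv}$ is sound and complete.*

*Proof.* Identify $\Theta$ with the probability of the label 1. In the first instance, every label is correct with probability $5/6$, so $\Theta\in\{1/6,5/6\}$. The base rates of $Y'$ are $1/8$ in group 0 and $1/4$ in group 1. This instance is invertible.

In the second instance, group 0 is unchanged. In group 1, $\Theta$ equals $0$, $1/3$, and $1$ with probabilities $2/8$, $5/8$, and $1/8$. Both base rates are now $1/8$.

In both instances, the first three moments of $\Theta$ in group 1 are $1/3$, $7/36$, and $4/27$, so the instances are 3-twins. Consider a model that selects members of groups 0 and 1 at random, at rates $1/8$ and $1/4$. It amplifies disparity only in the second instance, but it gives the same observations in both. ∎

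In this example, three labels cannot distinguish a twofold difference in base rates, measured evenhandedly, from equal base rates measured with a bias against one group. A fourth label can.

## 9 Conclusion

We showed that disparity amplification can be tested without observing the construct or knowing the label noise. Under group-blind noise, the cost is exactly two labels per person for measures that respect the less noisy order and exactly four for all others. The choice between total variation and mutual information therefore changes what evidence an audit must collect.

In Example 1, a second reading of each image supports a sound and complete audit of mutual information, whereas total variation calls for four readings. In Example 2, four readers per essay suffice for any construct criterion, provided that the auditor accepts the median reader as the standard. In both cases, a failure of invertibility can cause an acceptable model to be rejected, but it cannot cause an amplifying model to be approved.

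We leave open which measures can be tested with two labels when there are more than two groups.
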